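\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hD}{\widehat{D}^{*}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Formulas for Regular and Singular Regular
Subgradients of Marginal Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hai, Lara, and Mordukhovich calculated the regular and singular
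regular subdifferentials of marginal functions on normed spaces under three
alternative calmness assumptions. This paper gives a short, self-contained
proof of their exact formulas and of their lower and upper estimates. Each of
the three assumptions provides a calm selection of points that are optimal up
to a quadratic error. Substituting this selection into two defining
inequalities and adding them settles all three cases, for regular and singular
regular subgradients at once. The existence of such a selection is strictly
weaker than each of the original assumptions.\\[1ex]
{\small{\bf Keywords}: Marginal functions, regular subgradients, singular
regular subgradients, calm selections, metric qualification conditions}
\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the {\em marginal function}
\begin{equation}\label{mu}
\mu(x):=\inf\big\{\ph(x,y)\;\big|\;y\in G(x)\big\}
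\end{equation}
generated by a cost $\ph\colon X\times Y\to(-\infty,\infty]$ and a constraint
mapping $G\colon X\rightrightarrows Y$, where $X$ and $Y$ are real normed
spaces. The minimizers in \eqref{mu} form the {\em solution mapping}
\begin{equation}\label{M}
M(x):=\big\{y\in G(x)\;\big|\;\ph(x,y)=\mu(x)\big\}.
\end{equation}

Expressing subgradients of $\mu$ through $\ph$ and $G$ is a basic task of
sensitivity analysis; see the books \cite{Mor,Penot}. For {\em regular
subgradients}, Mordukhovich, Nam, and Yen \cite{MNY} proved an upper estimate
and showed it to be exact when $\ph$ is differentiable and $M$ has an upper
Lipschitzian selection. Huong, An, and Xu \cite{HAX} obtained upper estimates
in Asplund spaces under metric qualification conditions. The main theorem of
Hai, Lara, and Mordukhovich \cite[Theorem~4.4]{HLM} gives, for
$\bar y\in M(\bar x)$, the {\em exact formula}
\begin{equation}\label{main}
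\hp\mu(\bar x)=\bigcup_{(x^*,y^*)\in\hp\ph(\bar x,\bar y)}
\big[x^*+\hD G(\bar x,\bar y)(y^*)\big]
\end{equation}
and its counterpart for {\em singular regular subgradients}. It assumes a
metric qualification condition and any one of three calmness conditions. Its
proof rests on the estimates in \cite[Theorems~3.3 and 3.4]{HLM}, which also
give exact formulas for differentiable costs \cite[Theorem~4.1]{HLM}.

We prove all four theorems, at full strength, from the definitions. Most of the
work in \cite{HLM} goes into the lower estimates, which are split into six
cases: three calmness conditions for each of two subdifferentials. Our
observation is that the distinctions between these cases disappear once an
error of order $\|x-\bar x\|^2$ is allowed in the cost. Under each of the three
conditions, every point $(x,r)\in\epi\mu$ with $x$ near $\bar x$ lifts to a
point
\begin{equation}\label{lift}
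\big(x,y,r+\|x-\bar x\|^2\big)\in\epi\ph\quad\mbox{with}\quad y\in G(x),\quad
\|y-\bar y\|\le L\|x-\bar x\|,
\end{equation}
whether or not the infimum in \eqref{mu} is attained or finite. Regular normals
do not detect the quadratic term, so one substitution replaces the six cases.

Transferring regular normals along a calm selection is a known idea. It is used
with exact minimizers in \cite[Theorem~2]{MNY}, and with Lipschitz inverse
selections in the cone transformation formulas of Clason and Valkonen
\cite{CV}. Benko and Mehlitz \cite[Theorem~3.1]{BM} isolate it as a general
pattern: an inner calmness property allows one to compute regular normals to
the domain of a mapping from those to its graph. Their theorem is
finite-dimensional, assumes local closedness, and is proved by compactness and
polarity with tangent cones, so it does not cover the present setting. What we
add is the approximate lift \eqref{lift}, which brings all the cases of
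\cite{HLM} under this idea.

Section~\ref{sec:2} fixes the definitions and proves the two standard facts
that we need. Section~\ref{sec:3} constructs the lift and derives the upper and
lower estimates. The exact formulas follow in Section~\ref{sec:4}, and
Section~\ref{sec:5} contains final comments. References serve only for
attribution and comparison; no proof depends on them.

\section{Basic Definitions and Two Standard Facts}\label{sec:2}

All spaces are real and normed, and products carry the sum norm. We write
$\mathbb B(\bar z,\delta)$ for an open ball and $d_S$ for the distance function
of a set $S$. For an extended-real-valued function $p$, the statement
\[
p(w)\le o(\|w\|)\quad\mbox{on }\Omega
\]
means that, for each $\varepsilon>0$, we have $p(w)\le\varepsilon\|w\|$ for all
$w\in\Omega$ close enough to the origin. Two such inequalities on the same set
can be added. They also admit {\em substitution}: if $K>0$ and
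\begin{equation}\label{subst}
T(z)\in\Omega,\quad\|T(z)\|\le K\|z\|\quad\mbox{for all $z\in S$ near the
origin},
\end{equation}
then $p(T(z))\le o(\|z\|)$ on $S$, as is seen by using $\varepsilon/K$ in the
definition.

Let $\bar z\in S\subset Z$, and let $f\colon Z\to[-\infty,\infty]$ be finite at
$\bar z$. The {\em regular normal cone} and the {\em regular}, {\em upper
regular}, and {\em singular regular subdifferentials} are
\begin{align*}
\hN(\bar z;S)&:=\big\{z^*\in Z^*\;\big|\;\la z^*,z\ra\le o(\|z\|)
\mbox{ on }S-\bar z\big\},\\
\hp f(\bar z)&:=\big\{z^*\in Z^*\;\big|\;\la z^*,z\ra-f(\bar z+z)+f(\bar z)
\le o(\|z\|)\mbox{ on }Z\big\},\\
\hp^+f(\bar z)&:=-\hp(-f)(\bar z),\\
\hp^\infty f(\bar z)&:=\big\{z^*\in Z^*\;\big|\;(z^*,0)\in
\hN\big((\bar z,f(\bar z));\epi f\big)\big\}.
\end{align*}
The {\em regular coderivative} of $G$ at $(\bar x,\bar y)\in\gph G$ is
\[
\hD G(\bar x,\bar y)(y^*):=\big\{x^*\in X^*\;\big|\;(x^*,-y^*)\in
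\hN\big((\bar x,\bar y);\gph G\big)\big\}.
\]
The function $f$ is {\em calm} at $\bar z$ if there is $K>0$ such that
$|f(z)-f(\bar z)|\le K\|z-\bar z\|$ on a neighborhood of $\bar z$.

The following is condition $(Q_2)$ of \cite{HLM} for the regular
subdifferential.

\begin{definition}[\bf metric qualification]\label{def:Q}
Sets $C,D\subset Z$ satisfy the {\em metric qualification condition} at
$\bar z\in C\cap D$ if, for some $a>0$,
\begin{equation}\label{Q}
\hp d_{C\cap D}(\bar z)\subset a\,\hp d_C(\bar z)+a\,\hp d_D(\bar z).
\end{equation}
\end{definition}

Both assertions of the next lemma are classical; see
\cite[Theorem~1.86 and Corollary~1.96]{Mor}. We include their proofs to keep
the paper self-contained.

\begin{lemma}[\bf subgradients and normals]\label{lem:std}
With $f$, $S$, and $\bar z$ as above, we have:
\begin{description}
\item[(i)] $z^*\in\hp f(\bar z)$ if and only if
$(z^*,-1)\in\hN((\bar z,f(\bar z));\epi f)$.
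\item[(ii)] $\{z^*\in\hN(\bar z;S)\;|\;\|z^*\|\le1\}\subset\hp d_S(\bar z)
\subset\hN(\bar z;S)$.
\end{description}
\end{lemma}

\begin{proof}
Assume that $\bar z=0$ and $f(0)=0$. The ``only if'' part of (i) holds because
$\la z^*,z\ra-r\le\la z^*,z\ra-f(z)$ for $(z,r)\in\epi f$. For the converse,
fix $\varepsilon>0$, put $r(z):=\la z^*,z\ra-\varepsilon\|z\|$, and let
$A:=\{z\;|\;f(z)<r(z)\}$. Substituting $(z,r(z))$ into the normal inequality
gives $\varepsilon\|z\|\le o(\|z\|)$ on $A$. Since $0\notin A$, the set $A$
misses a neighborhood of the origin, as required.

The second inclusion in (ii) holds because $d_S=0$ on $S$. For the first one,
choose $s(z)\in S$ with $\|z-s(z)\|\le d_S(z)+\|z\|^2$, where $s(0):=0$. Then
$\|s(z)\|\le3\|z\|$ for $\|z\|\le1$. Hence every $z^*\in\hN(0;S)$ with
$\|z^*\|\le1$ satisfies
\[
\la z^*,z\ra-d_S(z)\le\la z^*,s(z)\ra+\|z\|^2\le o(\|z\|).\qedhere
\]
\end{proof}

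To treat the two subdifferentials together, write $\hp_1:=\hp$ and
$\hp_0:=\hp^\infty$. By Lemma~\ref{lem:std}(i), for both $\lambda=1$ and
$\lambda=0$ we have
\begin{equation}\label{lambda}
z^*\in\hp_\lambda f(\bar z)\iff
(z^*,-\lambda)\in\hN\big((\bar z,f(\bar z));\epi f\big).
\end{equation}

\section{Upper and Lower Estimates via Almost Optimal Selections}\label{sec:3}

From now on, $\mu(\bar x)$ is finite and $\bar y\in M(\bar x)$. At other points
$\mu$ may take the values $\pm\infty$. We first list the three alternative
assumptions of \cite{HLM}.

\begin{definition}[\bf calmness conditions]\label{def:abc}
Conditions (a)--(c) are as follows.
\begin{description}
\item[(a)] $G$ is {\em semilocally nearly-isolated calm} at $(\bar x,\bar y)$:
there are $L,\delta>0$ such that $\|y-\bar y\|\le L\|x-\bar x\|$ whenever
$0<\|x-\bar x\|<\delta$ and $y\in G(x)$.

\item[(b)] $G$ is {\em locally nearly-isolated calm} at $(\bar x,\bar y)$,
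meaning that the inequality in (a) is required only for
$y\in G(x)\cap\mathbb B(\bar y,\delta)$. In addition, for each $\varepsilon>0$,
\begin{equation}\label{H}
\mu(x)=\inf\big\{\ph(x,y)\;\big|\;y\in G(x)\cap\mathbb B(\bar y,\varepsilon)
\big\}\quad\mbox{for all $x$ near $\bar x$}.
\end{equation}

\item[(c)] $M\colon\dom G\rightrightarrows Y$ has an {\em upper Lipschitzian
selection} at $(\bar x,\bar y)$: there are $L>0$ and a mapping $g$ such that
$g(x)\in M(x)$ and $\|g(x)-\bar y\|\le L\|x-\bar x\|$ for all $x\in\dom G$ near
$\bar x$.
\end{description}
\end{definition}

These conditions enter the proofs only through the next lemma.

\begin{lemma}[\bf calm almost optimal selections]\label{lem:sel}
Each of the conditions {\rm(a)--(c)} implies the following property.
\begin{description}
\item[(S)] There is $L>0$ such that to every $(x,r)\in\epi\mu$ with $x$ near
$\bar x$ one can assign a point $h(x,r)\in G(x)$ satisfying
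\[
\|h(x,r)-\bar y\|\le L\|x-\bar x\|\quad\mbox{and}\quad
\ph\big(x,h(x,r)\big)\le r+\|x-\bar x\|^2.
\]
\end{description}
\end{lemma}

\begin{proof}
Put $h(\bar x,r):=\bar y$. Now let $(x,r)\in\epi\mu$ with $x\ne\bar x$ near
$\bar x$. The infimum in \eqref{mu} does not change under the restriction
$\|y-\bar y\|\le L\|x-\bar x\|$. Indeed, under (a) no point is excluded; under
(b) use \eqref{H} with $\varepsilon=\delta$; under (c) we have $x\in\dom G$
because $\mu(x)<\infty$, and the minimizer $g(x)$ is not excluded. This infimum
is strictly smaller than $r+\|x-\bar x\|^2$, so the required point exists.
\end{proof}

The following theorem contains \cite[Theorems~3.3 and 3.4]{HLM}. Estimate
\eqref{up1} is originally due to \cite[Theorem~1]{MNY}.

\begin{theorem}[\bf estimates for both subdifferentials]\label{thm:est}
Let $\mu(\bar x)$ be finite, and let $\bar y\in M(\bar x)$.
\begin{description}
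\item[(i)] We have the upper estimates
\begin{align}
\hp\mu(\bar x)&\subset x^*+\hD G(\bar x,\bar y)(y^*)
&&\mbox{for all }(x^*,y^*)\in\hp^+\ph(\bar x,\bar y),\label{up1}\\
\hp^\infty\mu(\bar x)&\subset\hD G(\bar x,\bar y)(0)
&&\mbox{if $\ph$ is calm at $(\bar x,\bar y)$}.\label{up0}
\end{align}
\item[(ii)] Under {\rm(S)}, and hence under any one of {\rm(a)--(c)}, we have
the lower estimates
\begin{equation}\label{low}
\hp_\lambda\mu(\bar x)\supset
\bigcup_{(x^*,y^*)\in\hp_\lambda\ph(\bar x,\bar y)}
\big[x^*+\hD G(\bar x,\bar y)(y^*)\big],\qquad\lambda\in\{0,1\}.
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
After a translation, $\bar x=0$, $\bar y=0$, and $\mu(0)=\ph(0,0)=0$. By
\eqref{lambda}, the inclusion $u^*\in\hp_\lambda\mu(0)$ means that
\begin{equation}\label{N}
\la u^*,x\ra-\lambda r\le o(\|x\|+|r|)\quad\mbox{on }\epi\mu.
\end{equation}

\noindent$\bullet$ {\em Upper estimates.} Let $u^*$ satisfy \eqref{N}, and let
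$m\ge\ph$ be calm at the origin with $m(0,0)=0$. For $(x,y)\in\gph G$ near the
origin we have $(x,m(x,y))\in\epi\mu$, and substitution into \eqref{N} gives
\begin{equation}\label{maj}
\la u^*,x\ra-\lambda m(x,y)\le o(\|x\|+\|y\|)\quad\mbox{on }\gph G.
\end{equation}
Taking $\lambda=0$ and $m:=\ph$ proves \eqref{up0}. For \eqref{up1}, take
$\lambda=1$ and $m:=\max\{\ph,\ell\}$, where
$\ell(x,y):=\la x^*,x\ra+\la y^*,y\ra$. The definition of $\hp^+\ph$ gives
$0\le m-\ell\le o(\|x\|+\|y\|)$. Thus $m$ is calm at the origin, and $m$ may be
replaced by $\ell$ in \eqref{maj}. This says that $u^*-x^*\in\hD G(0,0)(y^*)$.

\medskip
\noindent$\bullet$ {\em Lower estimates.} Let $(x^*,y^*)\in\hp_\lambda\ph(0,0)$
and $u^*-x^*\in\hD G(0,0)(y^*)$, that is,
\begin{align*}
\la x^*,x\ra+\la y^*,y\ra-\lambda s&\le o(\|x\|+\|y\|+|s|)
&&\mbox{on }\epi\ph,\\
\la u^*-x^*,x\ra-\la y^*,y\ra&\le o(\|x\|+\|y\|)&&\mbox{on }\gph G.
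\end{align*}
For $(x,r)\in\epi\mu$ near the origin, substitute
\[
y:=h(x,r),\qquad s:=r+\|x\|^2.
\]
This meets the requirements \eqref{subst}, since (S) gives $(x,y,s)\in\epi\ph$,
$(x,y)\in\gph G$, and $\|x\|+\|y\|+|s|\le(L+2)\|x\|+|r|$ for $\|x\|\le1$.
Adding the two inequalities, we get
\[
\la u^*,x\ra-\lambda r-\lambda\|x\|^2\le o(\|x\|+|r|)\quad\mbox{on }\epi\mu.
\]
Since $\|x\|^2\le o(\|x\|+|r|)$, this yields \eqref{N}, and so
$u^*\in\hp_\lambda\mu(0)$.
\end{proof}

The next example shows that a merely continuous selection would not suffice.

\begin{example}[\bf failure of the lower estimates without calmness]
Take $X=Y=\R$, $(\bar x,\bar y)=(0,0)$, $\ph(x,y):=-y^2$, and
$G(x):=\{x^{1/3}\}$. Then $M=G$ is single-valued and continuous. We have
$\nabla\ph(0,0)=(0,0)$ and $\hD G(0,0)(0)=\R$, so the right-hand side of
\eqref{low} equals $\R$ for both values of $\lambda$. However,
$\mu(x)=-|x|^{2/3}$, whence $\hp\mu(0)=\emptyset$ and $\hp^\infty\mu(0)=\{0\}$.
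\end{example}

\section{Exact Formulas for Subdifferentials of Marginal Functions}
\label{sec:4}

We now prove the main theorem. Under (a), (b), or (c), its assertions (i) and
(ii) are Theorems~4.1 and 4.4 of \cite{HLM}, respectively.

\begin{theorem}[\bf exact formulas]\label{thm:main}
Let $\mu(\bar x)$ be finite, and let $\bar y\in M(\bar x)$. Assume one of the
conditions {\rm(a)--(c)} or, more generally, property {\rm(S)}.
\begin{description}
\item[(i)] If $\ph$ is Fr\'echet differentiable at $(\bar x,\bar y)$ with
$\nabla\ph(\bar x,\bar y)=(x^*,y^*)$, then
\[
\hp\mu(\bar x)=x^*+\hD G(\bar x,\bar y)(y^*)\quad\mbox{and}\quad
\hp^\infty\mu(\bar x)=\hD G(\bar x,\bar y)(0).
\]
\item[(ii)] If the sets $C:=\epi\ph$ and $D:=\gph G\times\R$ satisfy the metric
qualification condition \eqref{Q} at
$\bar z:=(\bar x,\bar y,\ph(\bar x,\bar y))$, then
\begin{align*}
\hp\mu(\bar x)&=\bigcup_{(x^*,y^*)\in\hp\ph(\bar x,\bar y)}
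\big[x^*+\hD G(\bar x,\bar y)(y^*)\big],\\
\hp^\infty\mu(\bar x)&=\bigcup_{(x^*,y^*)\in\hp^\infty\ph(\bar x,\bar y)}
\big[x^*+\hD G(\bar x,\bar y)(y^*)\big].
\end{align*}
\end{description}
\end{theorem}

\begin{proof}
In (i), the derivative belongs to both $\hp\ph(\bar x,\bar y)$ and
$\hp^+\ph(\bar x,\bar y)$, the function $\ph$ is calm at $(\bar x,\bar y)$, and
$(0,0)\in\hp^\infty\ph(\bar x,\bar y)$. Hence Theorem~\ref{thm:est} gives both
inclusions in each formula.

In (ii), it remains to reverse \eqref{low}. Translate $\bar z$ to the origin,
and let $u^*\in\hp_\lambda\mu(0)$. Every $(x,y,r)\in C\cap D$ satisfies
$\mu(x)\le\ph(x,y)\le r$, so \eqref{N} shows that
$z^*:=(u^*,0,-\lambda)$ belongs to $\hN(0;C\cap D)$. For small $t>0$,
Lemma~\ref{lem:std}(ii) and \eqref{Q} give
\[
tz^*\in\hp d_{C\cap D}(0)\subset a\,\hp d_C(0)+a\,\hp d_D(0)
\subset\hN(0;C)+\hN(0;D).
\]
The last set is a cone, and therefore it contains $z^*$. Since
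$\hN(0;D)=\hN(0;\gph G)\times\{0\}$, the resulting decomposition has the form
\[
(u^*,0,-\lambda)=(x^*,y^*,-\lambda)+(u^*-x^*,-y^*,0)
\]
with $(x^*,y^*)\in\hp_\lambda\ph(0,0)$ and $u^*-x^*\in\hD G(0,0)(y^*)$. Thus
$u^*$ belongs to the right-hand side of \eqref{low}.
\end{proof}

The following data come from \cite[Example~2(ii)]{MNY}. They are used in
\cite[Example~4.3]{HLM} to exhibit equalities that lie outside the reach of
(a)--(c). Property (S) accounts for them.

\begin{example}[\bf equalities beyond the three calmness conditions]
\label{ex:beyond}
Take $X=Y=\R$, $(\bar x,\bar y)=(0,0)$, $\ph(x,y):=(x-y^2)^2$, and $G(x):=\R$.
Conditions (a) and (b) fail because $G(x)=\R$, and (c) fails because
$M(x)=\{\pm\sqrt x\}$ for $x>0$. On the other hand, $(x,r)\in\epi\mu$ implies
$r\ge0$, and hence $\ph(x,0)=x^2\le r+x^2$. Thus (S) holds with $h\equiv0$, and
Theorem~\ref{thm:main}(i) gives $\hp\mu(0)=\hp^\infty\mu(0)=\{0\}$.
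\end{example}

\begin{remark}[\bf comparison with the original proof]
In \cite{HLM}, the regular lower estimate is proved with function values and
the singular one with epigraphs, each in three cases. When minimizers need not
exist, the singular argument uses a minimizing sequence for $r>\mu(x)$ and then
a passage to the limit for $r=\mu(x)$. The quadratic term in (S) removes both
steps. Letting the selection depend on $r$ covers the value $\mu(x)=-\infty$
without a separate argument. We also dispense with the smooth variational
description of regular subgradients, which is used in the proofs of
\cite[Theorems~3.3, 3.4, and 4.4]{HLM}, and with the results
\cite[Theorem~1]{MNY} and \cite[Proposition~4.1]{HAX} quoted there. The
substitution $m=\ph$ for \eqref{up0} and the splitting of a normal to $C\cap D$
in Theorem~\ref{thm:main}(ii) are shortened forms of the corresponding steps of
\cite{HLM}; the sets $C$ and $D$ are also used in \cite{HAX}.
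\end{remark}

\section{Conclusions}\label{sec:5}

The lower estimates of \cite{HLM} follow from one property, the existence of a
calm almost optimal selection, by substitution and addition. Together with the
upper estimates, they give the exact formulas in arbitrary normed spaces, with
no closedness or semicontinuity assumptions. Example~\ref{ex:beyond} shows that
this property applies to strictly more problems than the three original
conditions. We have not revisited the applications to calculus and bilevel
programming in \cite{HLM}.

\end{document}
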